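# A Distributed Quasi-Newton Method for Time-Varying Networks with a Network-Independent Leading Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—We present a variable-metric method with which $N$ agents minimize an average of arbitrary convex functions on $\mathbb R^n$ over a connected network that may change completely in every round. Each link carries $O(n)$ short words per round, as in gradient tracking. For $n\ge N$, the method reaches accuracy $\epsilon$ in $\tilde O\big((n+Nn^{8/9})\log(1/\epsilon)\big)$ rounds, without smoothness, strong convexity, or any assumption on its curvature estimates. Known techniques give $\tilde O(Nn\log(1/\epsilon))$ rounds. In high dimension, our bound is, up to logarithmic factors, that of a cutting-plane method run by two agents on one fixed link. The main tool is a protocol that sums long vectors exactly over any such network at nearly the capacity of one link. We combine it with a block quasi-Newton update that learns the aggregate curvature from a few long sums instead of many short ones.

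## I. Introduction

Ill-conditioned multi-agent problems call for information about the curvature of the aggregate objective, which no agent holds. The distributed quasi-Newton (DQN) method of Shorinwa and Schwager [1] lets every agent estimate this curvature while exchanging only three vectors per iteration. They prove convergence without a rate, on a static graph, assuming that the estimates stay bounded. In their experiments the method does well on ill-conditioned problems, but its advantage narrows on the sparsest networks.

This observation raises a basic question. An $n\times n$ curvature matrix holds about $n$ vectors of information, and averaging one vector over a poor network takes many rounds. *Must these two costs multiply?* On a static graph, sums can be pipelined along a spanning tree. On a time-varying graph, no tree need survive for two rounds, and all guarantees known to us multiply an optimization cost by a network cost.

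We show that the costs need not multiply, even on the worst connected sequence of graphs. Our contributions are the following.

1. We give a protocol that sums vectors $m$ messages long in $\tilde O(m+N+d^{1/3}(Nm)^{2/3})$ rounds, where $d$ bounds the degrees. For $m\ge dN^2$ this is $\tilde O(m)$, which is optimal up to logarithmic factors.
2. We give a *smoothed distributed quasi-Newton* (S-DQN) method that halves the error bound of any convex problem using $\tilde O(n^{2/3})$ sums of $\tilde O(n^{1/3})$ vectors each.
3. Together, these give linear convergence at $\tilde O(n+Nn^{8/9})$ rounds per bit of accuracy. For $n\ge d^3N^6$ the cost is $\tilde O(n)$ rounds per bit, and the network enters only through logarithms.

The results concern communication. We do not count local computation, the logarithmic factors are large, and we report no experiments. We prove optimality for summation only.

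Section II reviews related work, and Section III fixes notation. Section IV states the main theorem. Sections V and VI develop the summation protocol and the optimization method. Section VII concludes, and the appendices contain the remaining proofs.

## II. Related Work

Decentralized quasi-Newton methods [1]–[3] are analyzed for smooth objectives on static graphs, through bounds on the eigenvalues of their curvature estimates. Gradient tracking extends to time-varying graphs [4]. There, the optimal round complexity within the usual class of first-order gossip methods is $\Theta(\chi\sqrt\kappa\log(1/\epsilon))$ for condition number $\kappa$ [5], and is of order $\chi/\epsilon$ for nonsmooth problems [6]. The network condition number $\chi$ is of order $N^2$ on a path.

Cutting-plane methods remove the dependence on conditioning. Two agents can run one by exchanging $\tilde O(n\log(1/\epsilon))$ vectors [7]; see [8] for recent work on bit complexity. In the dynamic-network model of [9], each step of such a method needs a sum. This takes about $\chi$ rounds by gossip, or $\tilde O(N)$ rounds if all summands are disseminated by network coding [10]. The resulting $\tilde O(Nn\log(1/\epsilon))$ is the best worst-case bound that we know how to obtain from published work. When $\chi$ is much smaller than $N$, gossip can be faster than our protocol.

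Aggregation of a single item in dynamic networks is studied in [11]. Our protocol uses back-pressure routing [12], known to be stable for anycast in adversarial networks [13], and a random hierarchy like that of a skip list [14]. Its last step is the dissemination scheme of Haeupler and Karger [10]. The new point is that one random hierarchy has low congestion on every graph of the sequence, so that partial sums can be merged without a lasting tree.

Randomized smoothing was used to save rounds in [15]–[17], with polynomial dependence on $1/\epsilon$. The closest relative of our optimization method is the bandit algorithm of Lattimore and György [18], which adapts a Gaussian using Hessians of a smoothed loss while keeping the minimizer in an ellipsoid. Lemma 5 below is in the spirit of estimates in [17], [18]. We take the line search toward a localization center from geometric descent [19], and the use of Hessian sketches from block BFGS [20].

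## III. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|u\|_J^2=u^\top Ju$, and $\mathbb B$ for the unit ball. Expectations are over $z\sim\mathcal N(0,I_n)$. For a convex Lipschitz function $F$ and $C\succ0$, let
$$G(x,C)=\mathbb E\,F(x+C^{1/2}z).$$
This function is smooth, convex in $x$, and nondecreasing in $C$ in the semidefinite order. It satisfies $\nabla_CG=\frac12\nabla_x^2G$.

In round $t$, the $N\ge2$ agents communicate over an undirected graph $\mathcal G_t$. The endpoints of each link first exchange one word, and then exchange a message of $O(B)$ words. We call $B$ the *bandwidth*. A word has $O(\ell)$ bits, where $\ell$ is the logarithmic parameter defined below, and $\tilde O$ hides a fixed power of $\ell$. Local computation is exact and unrestricted.

## IV. Problem Formulation and Main Result

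The agents seek to solve
$$\min_{x\in\mathbb R^n}\ f(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$
where only agent $i$ knows $f_i$.

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and $f$ attains its minimum $f^\star$ at a point $x^\star$. The agents know $R_0,\Delta_0>0$ such that $\|x^\star\|\le R_0$ and $f\le f^\star+\Delta_0$ on $R_0\mathbb B$.

**Assumption 2.** Every $\mathcal G_t$ is connected and has degrees at most $d\le N-1$. The sequence is otherwise arbitrary, is unknown to the agents, and does not depend on their random choices. The agents know $N$, $d$ and their own indices, and they share a source of randomness.

**Theorem 1.** *Let $0<\epsilon<\Delta_0$ and $0<\delta\le1/2$. Put $S=\lceil\log_2(\Delta_0/\epsilon)\rceil$ and $\ell=\lceil c_0\log(nNS/\delta)\rceil$, where $c_0$ is a sufficiently large absolute constant. Under Assumptions 1 and 2, with bandwidth $B=\max\{n,N\}$, S-DQN runs for*
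$$\tilde O\Big(\big(n+Nn^{2/3}+d^{1/3}N^{2/3}n^{8/9}\big)\,S\Big)\tag{2}$$
*rounds. With probability at least $1-\delta$, all agents output the same point $x$, and $f(x)-f^\star\le\epsilon$.*

Since $d<N$, the bound (2) is always $\tilde O((n+Nn^{8/9})S)$. It is $\tilde O(nS)$ when $n\ge d^3N^6$. Affine equality constraints known to all agents, as in [1], are covered by applying the theorem on the feasible subspace.

We call a quantity *polynomial* if it is at most $(\ell nNS/\delta)^c$ for an absolute constant $c$ that does not depend on $c_0$. By the choice of $c_0$, the number $\ell$ exceeds any absolute constant that we need, and each polynomial quantity that we meet is at most $e^{\ell/10}$.

## V. Distributed Summation over Time-Varying Networks

Each agent holds a vector of $M$ integers modulo $2^\ell$, and all agents must learn the sum. We assume that $M$ and $B$ are polynomial and that $B\ge N$. We put $m=M/B$. A *token* is a pair consisting of a coordinate index and a value.

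Let $h\ge1$ be the largest integer with $8^h\le Nm/d$ and $2^{h+3}\ell\le N$, and let $h=0$ if there is none. Put $L=2^{h+3}\ell$. The agents draw common random sets $\mathcal S_0\supseteq\dots\supseteq\mathcal S_h$. Here $\mathcal S_0$ contains every agent, and each member of $\mathcal S_{j-1}$ is kept in $\mathcal S_j$ independently with probability $1/2$.

At level $j$, the members of $\mathcal S_j$ are *sinks* and those of $\mathcal S_{j-1}\setminus\mathcal S_j$ are *sources*. Every agent $i$ keeps a queue of $q_i$ tokens. A sink adds each token it receives to its own vector, so its queue is always empty. A token may end at any sink, because the total is the same in all cases.

In a *$\beta$-round*, neighbors exchange queue lengths, and $i$ sends $\beta$ tokens to each neighbor $k$ with
$$q_i-q_k\ge d\beta.\tag{3}$$
Such an agent holds at least $d\beta$ tokens, so it can serve all its neighbors.

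> **Algorithm 1: Summation**
>
> For $j=1,\dots,h$:
>
> 1. Let $\beta$ be the largest power of two not exceeding $B$, and let $r=\lfloor\beta/(8\ell)\rfloor$. Run $\lceil M/r\rceil$ $\beta$-rounds. Before each, every source moves up to $r$ further coordinates of its vector into its queue.
> 2. While $\beta>1$, halve $\beta$ and run $64dL^2\ell$ $\beta$-rounds.
> 3. Every agent sets aside the tokens left in its queue.
>
> Finally, disseminate the vectors of $\mathcal S_h$ and all set-aside tokens by Lemma 3. Every agent adds them up.

If $h\ge1$, then $B\ge L\ge16\ell$, so $r\ge1$ and $r\ge B/(32\ell)$.

For the analysis only, fix a spanning tree of each $\mathcal G_t$ and a closed walk that traverses each tree edge once in each direction. Cutting the walk at every visit to a sink divides it into at most $2N$ *segments*.

**Lemma 1 (Segments).** *Let $h\ge1$. With probability at least $1-e^{-\ell/2}$, we have $|\mathcal S_h|\le2N/2^h$ and, in every round of every level, each segment has at most $2L$ steps and at most $\ell$ distinct sources.*

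**Lemma 2 (Queues).** *On the event of Lemma 1, each agent sets aside at most $4dL\ell$ tokens per level.*

**Lemma 3 (Dissemination [10]).** *Suppose that each of $k$ numbered packets of $O(B)$ words is known to some agent. All agents can learn all packets in $\lceil k/N\rceil(5N+3\ell)$ rounds, except with probability $k2^{-\ell}$.*

The three proofs are in Appendix A.

**Theorem 2 (Summation).** *With probability at least $1-e^{-\ell/4}$, Algorithm 1 gives every agent the exact sum in*
$$\tilde O\big(m+N+d^{1/3}(Nm)^{2/3}\big)$$
*rounds. On a fixed path, every protocol that succeeds with probability $2/3$ needs $\Omega(m+N)$ rounds.*

*Proof.* Each step conserves the coordinatewise total of all vectors and tokens, so the output is correct. The levels take $\tilde O(m+d4^h)$ rounds. By Lemmas 1 and 2, it suffices to reserve
$$\lceil2N/2^h\rceil\lceil m\rceil+N\lceil4hdL\ell/B\rceil$$
numbered packets. Since $B\ge N$, dissemination takes $\tilde O(Nm/2^h+N+d2^h)$ rounds. By the choice of $h$,
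$$d4^h\le d+d^{1/3}(Nm)^{2/3},\qquad Nm/2^h\le2d^{1/3}(Nm)^{2/3}+16\ell m.$$
This proves the upper bound. The schedule is deterministic, so all agents know when each step ends.

On a path, an end agent must receive $\Omega(M\ell)$ bits through one link. It must also hear from the other end, at distance $N-1$. ∎

**Remark 1.** The traffic on a link depends only on the states of its endpoints at the start of the round. Suppose that Assumption 2 holds only for the union of the graphs over each window of $\tau$ rounds. A window can then simulate one round, so Theorems 1 and 2 hold with $\tau$ times as many rounds.

## VI. Distributed Quasi-Newton Optimization

Theorem 2 does not speed up a method that sums one vector at a time. We therefore need a method that requests its $\tilde O(n)$ vectors in a small number of blocks. Its parameters are
$$b=\ell^8\lceil n^{1/3}\rceil,\quad K=\ell^{14}\lceil n^{2/3}\rceil,\quad R=\ell^2K\sqrt{nb},\quad\omega=R^{-3},\quad\zeta=\frac{\omega}{6N},\quad\Lambda=\frac{4NR}{\zeta}.$$
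All of them, and their reciprocals, are polynomial.

### A. Stages and Local Surrogates

Let $T$ be an invertible affine map of $\mathbb R^n$, and let $\Delta>0$. We call $(T,\Delta)$ *valid* if
$$f\le f^\star+\Delta\ \text{ on }T(\mathbb B),\qquad\|T^{-1}(x^\star)\|\le R.$$
By Assumption 1, the map $T(u)=R_0u$ is valid with $\Delta=\Delta_0$. S-DQN runs $S$ stages, each of which halves $\Delta$, and outputs $T(0)$.

Within a stage, put
$$\phi_i(u)=\frac{f_i(T(u))-f_i(T(0))}{\Delta},\qquad\phi=\frac1N\sum_i\phi_i,\qquad u^\star=T^{-1}(x^\star).$$
The minimum $\phi^\star=\phi(u^\star)$ lies in $[-1,0]$. Agent $i$ picks $p_i\in\partial\phi_i(0)$ and defines
$$D_i(u)=\phi_i(u)-p_i^\top u,\qquad\tilde D_i(u)=\min_{u'}\{D_i(u')+\Lambda\|u-u'\|\},$$
$$F_i(u)=p_i^\top u+\tilde D_i(u)+2\max\{\|u\|-R,0\}.$$
Let $F=\frac1N\sum_iF_i$, and let $G$ be its smoothing from Section III.

**Lemma 4 (Surrogate).** *If $(T,\Delta)$ is valid, then $F$ is convex and $(\Lambda+3)$-Lipschitz, and $F(u)\ge\|u\|-2R$. Moreover,*
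$$\phi(\mu u)\le\mu F(u)+2N\zeta\quad\text{if }F(u)\le1\text{ and }0\le\mu\le1-\zeta,\tag{4}$$
$$F(u^\star)\le\phi^\star\le\inf F+\omega.\tag{5}$$

The proof is in Appendix B.

### B. The Iteration

All agents hold the same iterate $x$, localization center $v$, and matrix $C=AA^\top$. The matrix $C$ serves both as the inverse curvature estimate and as the smoothing covariance. At a point $w$, let $\psi(z)=F(w+Az)$ and
$$\bar g=\mathbb E\,\nabla\psi(z),\qquad H=\mathbb E\,[\nabla\psi(z)z^\top].$$
These are the gradient and Hessian at $0$ of $s\mapsto\mathbb E\,\psi(s+z)$, so $H$ is symmetric and positive semidefinite. Both are averages over the agents of local quantities.

To compute such an average, each agent rounds its entries to integer multiples of $\omega/\sqrt{n(b+1)}$, and Algorithm 1 sums the integers modulo $2^\ell$. If the average has polynomial size, the integer sums lie in $(-2^{\ell-1},2^{\ell-1})$ and are recovered, however large the summands are. An average with at most $n(b+1)$ entries is thus obtained with Euclidean error at most $\omega/2$, and all agents obtain the same value.

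Let $\gamma_0$ be the least power of two that is at least $(\Lambda+3)R(\sqrt n+1)$.

> **Algorithm 2: One stage of S-DQN**
>
> Set $x=v=0$ and $A=RI$. For each *phase* $\gamma=\gamma_0/2,\gamma_0/4,\dots,1/32$, put $\lambda=\gamma/(\ell^2\sqrt{nb})$ and repeat the following $K$ times.
>
> 1. *Line search.* Start from $[t_-,t_+]=[0,1]$ and bisect $\ell$ times. Move $t_-$ to the midpoint if the computed derivative of $t\mapsto G(x+t(v-x),C)$ there is nonpositive, and move $t_+$ otherwise. Put $w=x+t_+(v-x)$ and $\nu=A^{-1}(v-w)$.
> 2. *Sketch.* Draw a common matrix $\Xi\in\mathbb R^{n\times b}$ with independent $\mathcal N(0,1/b)$ entries. Compute $(g,Y)\approx(\bar g,H\Xi)$ at $w$ in one sum. Put $\rho=\max\{\|g\|,\|Y\|,\lambda\}$.
> 3. *Cut step, if $\rho=\lambda$.* Set $x\leftarrow w$ and $v\leftarrow v-(\sqrt{nb}/\lambda)Ag$.
> 4. *Metric step, if $\rho>\lambda$.* Form
> $$J_0=I-\frac{gg^\top}{\ell^3\rho^2},\qquad J=J_0+\frac{YY^\top}{\ell^6\rho^2}.\tag{6}$$
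> Set $x\leftarrow w-Ag/(\ell^2\rho)$, then $v\leftarrow w+AJ^{-1}J_0\nu$, and then $A\leftarrow AJ^{-1/2}$.
>
> Return $T_+(u)=T\big(\tfrac78x+\tfrac1{16}(C+xx^\top)^{1/2}u\big)$.

Like BFGS, the update (6) adds observed curvature to $C^{-1}$ and subtracts a multiple of $gg^\top$. The subtracted term keeps $u^\star$ close to $v$ in the new metric. The reason is (8) below: the aggregate Hessian acts strongly on the direction to $u^\star$ only to the extent allowed by its trace and by the slope in that direction.

### C. Convergence Analysis

We track
$$\mathcal E=G(x,C)-F(u^\star),\qquad\mathcal D=\|A^{-1}(v-u^\star)\|^2,\qquad\mathcal X=\|A^{-1}(v-x)\|.$$
A state is *regular* if $\mathcal E\le\gamma_0+1$, $\sqrt{\mathcal D}\le R/\ell$, and $\mathcal X\le R/\ell$.

At a regular state, $F(u)\ge\|u\|-2R$ shows that $\mathbb E\|x+Az\|$ is polynomial. Hence so are $\|x\|$, $\|A\|$, $\|v\|$, the Lipschitz constant of $\psi$, and the derivatives in the line search. Also, the vector $e=A^{-1}(u^\star-w)$ satisfies $\|e\|\le R$.

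**Lemma 5 (Smoothed curvature).** *At a regular state,*
$$-\bar g^\top e\ge G(w,C)-F(u^\star)-\operatorname{tr}H,\tag{7}$$
$$\|He\|\le\ell\,\big(2\operatorname{tr}H-\bar g^\top e+2\omega\big).\tag{8}$$
*Further, let $\|s\|\le\ell^{-2}$, and let $E$ be symmetric with $\|E\|\le3\ell^{-3}$. Suppose that $s$ and the range of $E$ lie in a common subspace of dimension at most two. Then the Hessian $H'$ at $s$ of $\psi$ smoothed with covariance $I+E$ satisfies*
$$\tfrac12(H-\omega I)\preceq H'\preceq2H+\omega I.\tag{9}$$

The proof is in Appendix C. In the next two statements, we assume that all calls to Algorithm 1 succeed. The subscript $+$ denotes the value after an iteration.

**Lemma 6 (One iteration).** *From a regular state, the following hold with probability at least $1-e^{-\ell}$. First,*
$$\mathcal E_+\le\mathcal E+2\omega,\qquad\mathcal D_+\le\mathcal D+8nb,\qquad\mathcal X_+\le\mathcal X+\sqrt{nb},$$
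$$\log\det C_+\le\log\det C+2\ell^{-3},\qquad\|C_+^{-1}\|\le(1+\omega)\|C^{-1}\|+P,$$
*where $P$ is polynomial. Second, if $\mathcal E_+\ge\gamma/2$, then at least one of the following occurs:*

- *(a) $\mathcal D_+\le\mathcal D+8nb-\ell^2nb$;*
- *(b) $\mathcal E_+\le\mathcal E+2\omega-\ell^{-7}\lambda$;*
- *(c) $\log\det C_+\le\log\det C+2\ell^{-3}-\ell n^{1/3}$.*

The proof is in Appendix D. Counting the three kinds of progress gives the next result, proved in Appendix E.

**Theorem 3 (One stage).** *If $(T,\Delta)$ is valid, then $(T_+,\Delta/2)$ is valid with probability at least $1-e^{-\ell/2}$.*

*Proof of Theorem 1.* A stage has at most $\ell K=\tilde O(n^{2/3})$ iterations. Each iteration uses $\ell$ scalar sums, which cost $\tilde O(N)$ rounds by Theorem 2. It also uses one sum with $m=n(b+1)/B=\tilde O(n^{1/3})$, which costs
$$\tilde O\big(n^{1/3}+N+d^{1/3}N^{2/3}n^{2/9}\big)$$
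rounds. Multiplying by $\ell KS$ gives (2).

There are polynomially many sums and stages, so all succeed with probability at least $1-\delta$. In that case all agents hold the same valid pair $(T,2^{-S}\Delta_0)$, and $f(T(0))\le f^\star+\epsilon$. ∎

## VII. Conclusion

The cost of learning the aggregate curvature need not be multiplied by the cost of crossing the network. Long vectors can be summed over any connected time-varying network at nearly link speed, and every convex problem can be solved with few such sums. Three questions remain: whether summation is possible in $\tilde O(m+N)$ rounds for all $m$, whether $N$ can be replaced by a mixing time in (2), and whether one subgradient evaluation per agent and round suffices.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* The walks are independent of the random sets. Any $L$ consecutive steps of a walk use at least $L/2$ distinct tree edges, so they visit at least $L/2$ agents. The probability that none of these lies in $\mathcal S_h$ is at most $e^{-4\ell}$. If no such stretch exists, every segment at every level has at most $L+1\le2L$ steps.

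Next, condition on $\mathcal S_{j-1}$ and fix a position on a walk. The first $\ell$ distinct members of $\mathcal S_{j-1}$ met from that position, if there are that many, are all sources with probability $2^{-\ell}$. A segment with more than $\ell$ sources would produce this event.

Finally, $\mathbb E|\mathcal S_h|=N/2^h\ge8\ell$, so Chernoff's bound gives $|\mathcal S_h|\le2N/2^h$ except with probability $e^{-\ell}$. A union bound over the polynomially many rounds and positions finishes the proof. ∎

*Proof of Lemma 2.* Fix a level and a value of $\beta$. Put
$$\eta=\frac1{4L},\qquad\Theta=\frac{d\beta}{\eta},\qquad\Psi=\sum_ie^{q_i/\Theta}.$$
Consider one round, with potential $\Psi$ before it and $\Psi_+$ after it. Let $y_i=e^{q_i/\Theta}$ be evaluated after the sources have inserted their tokens and before the transfers. Let $y_\sigma$ be the largest $y_i$ on segment $\sigma$.

*Insertions.* Each source inserts at most $\beta/(8\ell)$ tokens, which raises its term by at most $\beta y_i/(8\ell\Theta)$. Each segment has at most $\ell$ sources, so the total increase is at most $\frac{\beta}{8\Theta}\sum_\sigma y_\sigma$.

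*Transfers.* The change in $q_i/\Theta$ is the average of $d$ numbers: $\eta$ for each incoming batch, $-\eta$ for each outgoing batch, and $0$ for the rest. By convexity of the exponential, the change in potential is at most the sum, over all batches $i\to k$, of
$$\frac{(e^{-\eta}-1)y_i+(e^\eta-1)y_k}{d}=-\frac{1-e^{-\eta}}{d}\,(y_i-e^\eta y_k).$$
Absorption at sinks only lowers the potential. Rule (3) sends a batch exactly when $y_i\ge e^\eta y_k$, and $(1-e^{-\eta})/d\ge\beta/(2\Theta)$. So the transfers lower the potential by at least
$$\frac{\beta}{2\Theta}\sum_{(i,k)}\max\{y_i-e^\eta y_k,0\},\tag{10}$$
where the sum is over ordered pairs of neighbors.

Follow a segment from an agent $i_0$ attaining $y_\sigma$ to its final sink $i_p$. Then $p\le2L$, $y_{i_p}=1$, and
$$\sum_{t=0}^{p-1}e^{\eta t}\big(y_{i_t}-e^\eta y_{i_{t+1}}\big)=y_\sigma-e^{\eta p}.$$
Since $e^{\eta p}\le2$, the segment contributes at least $y_\sigma/2-1$ to the sum in (10). No ordered pair occurs twice on the walk, so these contributions add.

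*Drift.* There are at most $2N$ segments. Every agent starts a step of some segment, so $\Psi\le2L\sum_\sigma y_\sigma$. Therefore
$$\Psi_+\le\Psi-\frac{\beta}{8\Theta}\sum_\sigma y_\sigma+\frac{\beta N}{\Theta},$$
and hence
$$\Psi_+-16LN\le\Big(1-\frac1{64dL^2}\Big)(\Psi-16LN).\tag{11}$$

A level starts with $\Psi=N$, so $\Psi\le16LN$ throughout step 1. Halving $\beta$ squares each term of $\Psi$. If $\Psi\le32LN$ before a halving, then by (11), after the next $64dL^2\ell$ rounds,
$$\Psi\le16LN+e^{-\ell}(32LN)^2\le32LN.$$
At the end $\Theta=4dL$, so $q_i\le4dL\log(32LN)\le4dL\ell$. ∎

*Proof of Lemma 3.* We recall the argument of [10]. Treat the packets in groups of $N$, padding with empty packets. In each round, every agent sends a uniformly random $\mathbb F_2$-linear combination of what it holds, together with the $N$-bit coefficient vector.

Say that an agent *sees* a nonzero $a\in\mathbb F_2^N$ if it holds a coefficient vector not orthogonal to $a$. Some agent sees $a$ initially. By connectivity, each round adds another such agent with conditional probability at least $1/2$, until all see $a$. After $t$ rounds this has failed with probability at most
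$$\Pr[\mathrm{Bin}(t,1/2)\le N]\le2^N(3/4)^t.$$
For $t=5N+3\ell$, a union bound over $a$ gives failure probability at most $2^{-\ell}$. An agent that sees every $a$ has full rank and can decode. ∎

## Appendix B: Proof of Lemma 4

Validity gives $|\phi|\le1$ on $\mathbb B$. Hence $\bar p=\frac1N\sum_ip_i\in\partial\phi(0)$ has norm at most $1$. The functions $D_i$ are nonnegative, and their average is at most $2$ on $\mathbb B$. So $D_i\le2N$ on $\mathbb B$.

Each $\tilde D_i$ is convex and $\Lambda$-Lipschitz, with $0\le\tilde D_i\le D_i$. This gives the Lipschitz bound, the lower bound on $F$, and $F(u^\star)\le\phi^\star$.

Suppose that $F(u)\le1$. Then $\|u\|\le3R$, and so $\tilde D_i(u)\le4NR$. The minimizer $u_i$ in the definition of $\tilde D_i(u)$ therefore satisfies $\|u-u_i\|\le\zeta$. Write
$$\mu u=\mu u_i+\zeta\,\frac{\mu(u-u_i)}{\zeta}+(1-\mu-\zeta)\cdot0.$$
The middle point lies in $\mathbb B$, so convexity gives $D_i(\mu u)\le\mu\tilde D_i(u)+2N\zeta$. Averaging over $i$ and adding $\mu\bar p^\top u$ proves (4).

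Taking $\mu=1-\zeta$ gives
$$F(u)\ge\frac{\phi^\star-2N\zeta}{1-\zeta}\ge\phi^\star-6N\zeta.$$
The resulting bound is trivial when $F(u)>1$, so (5) follows. ∎

## Appendix C: Proof of Lemma 5

For $y\in\{0,e\}$, define
$$W_y(z)=\psi(y)-\psi(z)-\nabla\psi(z)^\top(y-z)\ge0.$$
Then $\mathbb EW_y=\psi(y)-G(w,C)-\bar g^\top y+\operatorname{tr}H$. Taking $y=e$ proves (7).

Jensen's inequality gives $\psi(0)\le G(w,C)$, and (5) gives $\psi(e)\le G(w,C)+\omega$. Hence
$$\mathbb E(W_0+W_e)\le2\operatorname{tr}H-\bar g^\top e+\omega.$$
Next, $W_0-W_e$ equals $\nabla\psi(z)^\top e$ plus a constant, so $He=\mathbb E[(W_0-W_e)z]$. For a unit vector $a$, it follows that
$$a^\top He\le\ell\,\mathbb E(W_0+W_e)+\mathbb E\big[(W_0+W_e)\,|a^\top z|\,\mathbf 1\{|a^\top z|>\ell\}\big].$$
The variable $W_0+W_e$ has polynomial second moment. By the Cauchy–Schwarz inequality, the last term is at most a polynomial times $e^{-\ell}$, hence at most $\omega$. This proves (8).

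For (9), let $U$ be the common subspace. Let $\pi$, $\pi'$, $\pi''$ be the densities of $\mathcal N(0,I)$, $\mathcal N(s,I+E)$, and $\mathcal N(0,I+3\Pi_U)$, where $\Pi_U$ projects onto $U$. Their ratios depend only on $\Pi_Uz$.

Where $\|\Pi_Uz\|\le\ell$, we have $|\log(\pi'/\pi)|=O(1/\ell)$. Elsewhere, both $\pi$ and $\pi'$ are at most $e^{-\ell}\pi''$. So the kernels
$$2\pi+e^{-\ell}\pi''-\pi'\qquad\text{and}\qquad2\pi'+e^{-\ell}\pi''-\pi$$
are nonnegative. Integrating translates of $\psi$ against a nonnegative kernel gives a convex function. Taking Hessians at $0$ yields
$$H'\preceq2H+e^{-\ell}H'',\qquad H\preceq2H'+e^{-\ell}H'',$$
where $H''$ corresponds to $\pi''$. Its norm is at most the Lipschitz constant of $\psi$, so $e^{-\ell}\|H''\|\le\omega$. ∎

## Appendix D: Proof of Lemma 6

We use repeatedly that $\rho\ge\lambda=\gamma K/R\ge1/R$, so that $\omega R\le\lambda/R$.

**Line search.** Let $\varphi(t)=G(x+t(v-x),C)$, which is convex with polynomial Lipschitz constant. At the end of the search, either $t_-=0$ or $\varphi'(t_-)\le\omega/2$. Likewise, either $t_+=1$ or $\varphi'(t_+)\ge-\omega/2$. Since $t_+-t_-=2^{-\ell}$ and $\bar g^\top\nu=(1-t_+)\varphi'(t_+)$,
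$$G(w,C)\le G(x,C)+\omega,\qquad\bar g^\top\nu\ge-\omega,\qquad\|\nu\|\le\mathcal X.\tag{12}$$
As $\mathcal D=\|\nu-e\|^2\le R^2$, it follows that
$$-\bar g^\top e\le g^\top(\nu-e)+2\omega R.\tag{13}$$

**Sketch.** Let $a$ be a top unit eigenvector of $H$. The matrix $\Xi$ is independent of $H$, $a$ and $e$. Except with probability $e^{-\ell}$,
$$\|\Xi^\top a\|\ge\tfrac12,\qquad\|\Xi^\top He\|\le2\|He\|,\qquad\|H\Xi\|_F\ge\tfrac12\|H\|_F,$$
$$\|H\Xi\|\le2\|H\|+\|H\|_F/\sqrt b,\qquad\|\Xi\|\le2+\sqrt n.$$
The first two are Chernoff bounds for $\chi^2_b/b$. The ratio $\|H\Xi\|_F^2/\|H\|_F^2$ is a convex combination of such variables, so it obeys the same bound by Jensen's inequality. The fourth follows from $\mathbb E_\Xi\|H\Xi\|\le\|H\|+\|H\|_F/\sqrt b$ [21, Prop. 10.1] and Gaussian concentration. The fifth is the fourth with $I$ in place of $H$.

On this event $(\bar g,H\Xi)$ has polynomial size, so it is computed with error at most $\omega$. Consequently,
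$$\|Y^\top a\|\ge\tfrac12\|H\|-\omega,\qquad2\|H\|+\omega\le5\rho,\qquad\operatorname{tr}H\le\sqrt n\,\|H\|_F\le3\sqrt{nb}\,\rho.\tag{14}$$

**Cut step.** The matrix $C$ is unchanged, $\mathcal E_+\le\mathcal E+\omega$, and $\mathcal X_+\le\mathcal X+\sqrt{nb}$. Here $\operatorname{tr}H\le3\gamma/\ell^2$ and $\mathcal E_+\ge-\omega$. By (7) and (13),
$$g^\top(\nu-e)\ge\max\{\mathcal E_+,0\}-3\gamma/\ell^2-3\omega R.$$
The step size is $\sqrt{nb}/\lambda=\ell^2nb/\gamma$, and $\|g\|\le\lambda$. Expanding the square gives
$$\mathcal D_+\le\mathcal D-\frac{2\ell^2nb}{\gamma}\,g^\top(\nu-e)+nb\le\mathcal D+8nb-\frac{2\ell^2nb}{\gamma}\max\{\mathcal E_+,0\}.$$
This proves all claims for a cut step, with alternative (a).

**Metric step: distances.** Consider the nonnegative quadratic
$$Q(u)=\|u-\nu\|_{J_0}^2+\frac{\|Y^\top u\|^2}{\ell^6\rho^2}.$$
Its minimizer is $\nu'=J^{-1}J_0\nu$, and $Q(u)\ge\|u-\nu'\|_J^2$. Thus $\mathcal D_+\le Q(e)$ and
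$$\mathcal X_+\le\|\nu'\|_J+1\le\sqrt{Q(0)}+1\le\mathcal X+1.$$
Put $\xi=g^\top(\nu-e)$. By (8), (13) and (14),
$$\|Y^\top e\|\le2\|He\|+\omega R\le2\ell\big(|\xi|+7\sqrt{nb}\,\rho\big).$$
Therefore
$$Q(e)\le\mathcal D-\frac{\xi^2}{\ell^3\rho^2}+\frac{8(\xi^2+49nb\rho^2)}{\ell^4\rho^2}\le\mathcal D+nb.$$

**Metric step: the matrix.** The determinant lemma gives
$$\log\det J\ge\log\det\Big(I+\frac{YY^\top}{\ell^6\rho^2}\Big)+\log(1-\ell^{-3})\ge\frac{\|Y\|_F^2}{2\ell^6\rho^2}-2\ell^{-3}.\tag{15}$$
This bounds $\log\det C_+=\log\det C-\log\det J$.

Next, $\|C_+^{-1}\|\le\|C^{-1}\|+\|A^{-\top}Y\|^2/(\ell^6\rho^2)$. Since $A^{-\top}H=\mathbb E[\nabla F(w+Az)z^\top]$,
$$\|A^{-\top}Y\|\le(\Lambda+3)\|\Xi\|+\omega\|C^{-1}\|^{1/2}.$$
As $\omega^2/\rho^2\le\omega$, the claimed bound on $\|C_+^{-1}\|$ follows.

**Metric step: the value.** Let $y=YY^\top a/\|Y^\top a\|$, or $y=0$ if $Y^\top a=0$. Then $yy^\top\preceq YY^\top$, $\|y\|\le\rho$, and $y^\top Hy\ge\|H\|\,\|Y^\top a\|^2$.

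The matrix $J$ dominates the average of $I-2gg^\top/(\ell^3\rho^2)$ and $I+2yy^\top/(\ell^6\rho^2)$. Matrix inversion is operator decreasing and operator convex, so
$$J^{-1}\preceq I+E,\qquad E=\frac{2gg^\top}{\ell^3\rho^2}-\frac{yy^\top}{2\ell^6\rho^2}.$$
With $s=-g/(\ell^2\rho)$, monotonicity in the covariance gives
$$G(x_+,C_+)\le\mathbb E\,\psi\big(s+(I+E)^{1/2}z\big).$$
We first move the mean from $0$ to $s$, and then move the covariance linearly from $I$ to $I+E$. The bound (9) applies along both paths. By (14), the first move changes the value by at most
$$\bar g^\top s+\tfrac52\rho\|s\|^2\le\Big(-\frac1{\ell^2}+\frac5{2\ell^4}\Big)\frac{\|g\|^2}{\rho}+\frac{\omega}{\ell^2}.$$
By $\nabla_CG=\frac12\nabla_x^2G$, the second changes it by at most
$$\frac{5\|g\|^2}{\ell^3\rho}-\frac{y^\top Hy}{8\ell^6\rho^2}+\frac{\omega}{8\ell^6}.$$
Together with (12), these give
$$\mathcal E_+\le\mathcal E+2\omega-\frac{\|g\|^2}{2\ell^2\rho}-\frac{\|H\|\,\|Y^\top a\|^2}{8\ell^6\rho^2}.\tag{16}$$

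**Metric step: progress.** There are three cases.

- If $\rho=\|g\|$, then (16) gives (b).
- If $\|H\|\ge\rho/4$, then $\|Y^\top a\|\ge\rho/10$ by (14). The last term of (16) has size at least $\rho/(3200\ell^6)$, which again gives (b).
- Otherwise $\rho=\|Y\|$ and $\|H\|<\rho/4$. The sketch bounds give $\|H\|_F\ge\sqrt b\,\rho/3$, and then $\|Y\|_F\ge\sqrt b\,\rho/7$. Since $b/(98\ell^6)\ge\ell n^{1/3}$, inequality (15) gives (c). ∎

## Appendix E: Proof of Theorem 3

**Regularity.** Initially $\mathcal E\le\gamma_0$, $\mathcal D\le1$, and $\mathcal X=0$. There are at most $\ell$ phases, hence at most $\ell K$ iterations. As long as the conclusions of Lemma 6 have held,
$$\mathcal E\le\gamma_0+2\omega\ell K,\qquad\mathcal D\le9\ell Knb,\qquad\mathcal X\le\ell K\sqrt{nb}=R/\ell.$$
The state is therefore regular. By induction and a union bound, those conclusions hold throughout the stage with probability at least $1-e^{-\ell/2}$.

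On this event $\|C^{-1}\|$ stays polynomial, because $\omega\ell K\le1$. So $\log\det C$ never falls more than $n\ell$ below its initial value.

**Each phase ends with $\mathcal E\le\gamma$.** By induction, the phase starts with $\mathcal E\le2\gamma$. Suppose that it ends with $\mathcal E>\gamma$. Since $2\omega K\le\gamma/2$, we have $\mathcal E\ge\gamma/2$ throughout the phase. Each of its $K$ iterations thus satisfies (a), (b) or (c). Let $K_a$, $K_b$, $K_c$ be their numbers.

- Since $\mathcal D\ge0$, we have $K_a\ell^2nb\le9\ell Knb$. So $K_a\le9K/\ell$.
- Summing the changes of $\mathcal E$ over the phase gives $K_b\ell^{-7}\lambda\le2\gamma$. So $K_b\le2\ell^9\sqrt{nb}\le3K/\ell$.
- The bound on the determinant gives $K_c\ell n^{1/3}\le n\ell+2K\ell^{-2}$. So $K_c\le2K/\ell$.

The total is at most $14K/\ell<K$, a contradiction. Hence the stage ends with $\mathcal E\le1/32$.

**The new ellipsoid has half the error.** Let $u\in\mathbb B$. By convexity, $F(x+Az)\ge F(x+Au)$ for all $z$ in some half-space containing $u$. This half-space has Gaussian measure at least $1/7$. Markov's inequality for $F-\inf F$, together with (5), gives
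$$F(x+Au)\le\inf F+7\big(\tfrac1{32}+\omega\big)\le\phi^\star+\tfrac14.$$
Every point of $(C+xx^\top)^{1/2}\mathbb B$ has the form $Au'+tx$ with $\|u'\|^2+t^2\le1$. So every point of $\frac78x+\frac1{16}(C+xx^\top)^{1/2}\mathbb B$ equals $\mu(x+Au)$ for some $u\in\mathbb B$ and $\mu\in[\frac{13}{16},\frac{15}{16}]$. By (4) and $\phi^\star\ge-1$, the value of $\phi$ there is at most
$$\mu\big(\phi^\star+\tfrac14\big)+2N\zeta\le\phi^\star+\tfrac3{16}+\tfrac14+\omega\le\phi^\star+\tfrac12.$$
That is, $f\le f^\star+\Delta/2$ on $T_+(\mathbb B)$.

**The minimizer stays within range.** Regularity gives $\|A^{-1}(u^\star-x)\|\le2R/\ell$. Also $\|(C+xx^\top)^{-1/2}x\|\le1$. Hence
$$\|T_+^{-1}(x^\star)\|=16\,\big\|(C+xx^\top)^{-1/2}\big(u^\star-x+\tfrac18x\big)\big\|\le\frac{32R}{\ell}+2\le R.$$
So $(T_+,\Delta/2)$ is valid. ∎
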